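# A Single Hard Pair for the Reset-Triple Control Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees $N$ three-observation episodes of a two-state controlled hidden process and must then control an episode of length $H$. Anonymous (2027) showed that the minimax loss has order $\min\{H,H^{3/2}N^{-1/4},H^3N^{-1/2}\}$. We give a short, self-contained proof under the same hypotheses, with better constants on both sides. For the lower bound, one pair of models and one scalar recursion replace three separate constructions and the bridges between them. For the upper bound, a least-squares histogram fit and one simulation inequality suffice. Neither argument distinguishes between training budgets.

## 1 Introduction

Short training episodes say little about slow dynamics, yet slow dynamics can decide the return of a long episode. *Reset-Window Limits for Latent World-Model Interfaces* (Anonymous, 2027), called the source below, determines the resulting control loss for two hidden states. Its rate has three regimes, and its lower bound uses three families of models, each with its own deployment analysis. Are several mechanisms really needed? We show that one is enough.

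This note provides:

1. A proof of the source's Theorem 1 in the stronger form
$$\frac{F(N,H)}{300000}\le R_{\rm sym}(N,H)\le R_{\rm gen}(N,H)\le 46\,F(N,H),\qquad H\ge 8,\ N\ge1, \tag{1}$$
where $F(N,H)=\min\{H,H^{3/2}N^{-1/4},H^3N^{-1/2}\}$.

2. A single hard pair for all budgets. Its transitions depend only on $H$, and its emission contrast is $F(N,H)/(8H)$. The pair stays hard even if the learner is shown the hidden states during deployment.

No lemma of the source is assumed. The only imported results are the textbook facts about divergences stated at the start of Appendix B.

## 2 Controlled latent-process interface

Hidden states $S_t$ and observations $X_t$ take values in $\{-1,+1\}$, and actions $A_t$ take values in $\{0,1\}$. A *legal model* $M$ is given by
$$\mathbb P(X_t=x\mid S_t=s)=\frac{1+x(\mu+\rho s)}2,\qquad \mathbb E[S_{t+1}\mid S_t=s,A_t=a]=b_a+\beta_as,$$
with $\rho\ge0$, $|\mu|+\rho\le1$ and $|b_a|+|\beta_a|\le1$. Emissions and transitions use fresh randomness. In every episode, $S_0$ is uniform and independent of earlier episodes.

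The learner collects $N$ records $(X_0,A_0,X_1,A_1,X_2)$. It may randomize, and it may adapt its actions within and across records. It outputs a policy $\widehat\pi$ defined on all observable histories. The value of a policy is
$$V_M(\pi)=\mathbb E\sum_{t=0}^{H-1}\frac{1+X_t}2=\frac{H(1+\mu)}2+\frac{U_M(\pi)}2,\qquad U_M(\pi):=\rho\sum_{t=0}^{H-1}\mathbb ES_t. \tag{2}$$
A randomized policy is a mixture of finitely many deterministic ones, so a deterministic policy attains $V_M^*=\max_\pi V_M(\pi)$. The risk
$$\inf_{\text{learner}}\ \sup_M\ \mathbb E\,[V_M^*-V_M(\widehat\pi)]$$
is written $R_{\rm gen}(N,H)$ when $M$ ranges over all legal models, and $R_{\rm sym}(N,H)$ when it ranges over those with $\mu=0$.

### 2.1 Observable moments

Put $c_a=\rho b_a$ and $m_a=\rho^2\beta_a$. A superscript $i$ or $ij$ means that the first action is fixed to $i$ and the second to $j$. Since $S_0$ is uniform,
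$$\begin{gathered}\mu=\mathbb EX_0,\qquad c_i=\mathbb E^iX_1-\mathbb EX_0,\qquad m_i=\operatorname{Cov}^i(X_0,X_1),\\ \beta_jc_i=\mathbb E^{ij}X_2-\mathbb E^jX_1,\qquad \beta_jm_i=\operatorname{Cov}^{ij}(X_0,X_2).\end{gathered} \tag{3}$$
Let $\phi(M)$ be the vector of these quantities for $i,j\in\{0,1\}$. It is a rewriting of the source's thirteen moments.

## 3 Joint minimax law

**Theorem 1 (reset-triple control law).** *The inequalities (1) hold for all integers $H\ge8$ and $N\ge1$.*

The source has $176160768$ in place of $300000$, and a constant above $12000$ in place of $46$, so its theorem follows. The middle inequality is class inclusion. Appendix A proves the upper bound and Appendix B proves the lower bound.

### 3.1 Proof roadmap and lower-bound intuition

For the upper bound, the quantities $\mu,c_a,m_a$ can be estimated at rate $N^{-1/2}$, while $\beta_a$ may be unidentifiable. An error in $\beta_a$ affects value only after multiplication by the forecast $z_t=\mathbb E[\rho S_t\mid\text{past observations}]$. This forecast is small unless some $c_a$ or $m_a$ is large, and in that case the second line of (3) determines $\beta_a$ accurately.

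For the lower bound, both actions have the same upward drift $b\asymp1/H$. Their persistences $\beta_a$ differ by $2\varepsilon$, and a hidden label says which is larger. Always playing the more persistent action gains order $\rho\varepsilon bH^3$ over playing with no knowledge of the label.

If the two labels give laws within total variation $\tau$, a learner recovers at most order $\rho\varepsilon\tau H^2$ of this gain. The whole deployment episode, *hidden states included*, contributes at most $\varepsilon H$ to $\tau$. Taking $\varepsilon$ to be a small constant multiple of $b$ therefore makes deployment-time inference harmless for every $\rho$.

Only training then limits $\rho$. For $\rho\le1/8$, training contributes order $\varepsilon\sqrt N(\rho/H+\rho^2)$ to $\tau$. This is $O(\varepsilon H)$ provided that
$$\rho\lesssim1,\qquad \rho^2\lesssim H/\sqrt N,\qquad \rho\lesssim H^2/\sqrt N .$$
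The loss has order $H\rho$, so these three constraints give the three terms of $F$.

### 3.2 The learner

The learner draws its training actions independently and uniformly. Let $\widehat P$ be the empirical distribution on the $32$ possible records, and let $P_M$ be the law of one record under $M$. The learner picks a legal $M'$ minimizing $\|P_{M'}-\widehat P\|_2$ and outputs a deterministic optimal policy for $M'$. A minimizer exists by compactness. We fix one choice for each of the finitely many histograms.

## 4 Boundary and related work

The theorem is due to Anonymous (2027), whose proof is the only earlier one we know. Our hard pair is a retuning of the weak-signal pair in its Section L.5. There each model is compared with a proxy whose observations are pure noise. That comparison needs $\rho\sqrt H$ to be small, so the source uses it for $N\ge H^4$ and treats smaller budgets with two other families. Those two analyses also use couplings of hidden paths.

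The new step here is to make the action gap small relative to the drift and to couple the two models directly. Averaging over the label then reduces every feedback policy to one scalar inequality.

Our upper bound streamlines the source's argument and keeps its mechanism. The coordinates $c_a,m_a$, the linear growth of the forecast, the slope bound for continuation values, and the product identity for errors in $\beta_a$ all come from its Appendix K. We reprove them. The observation $z_t^2\le q$ in Lemma 2 lets one signal scale serve both nontrivial branches of the rate.

**Table 1: Comparison by proof step.**

| Step | Source | This note |
|---|---|---|
| Hard instances | Three families, with budget bridges | One pair |
| Training overlap | Three triple-law estimates | One |
| Deployment loss | Absorption coupling; Bellman gaps with sign estimation; noise proxy | One linear recursion |
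| Fit | Mesh, anchored initializer, weighted projection | Least squares |
| Value transfer | Two insertion bounds, two signal scales | One bound, one scale |

The general tools are standard. Abraham, Gassiat and Naulet (2021) fit the law of three observations by least squares for uncontrolled two-state chains. Policy values are affine in the belief (Smallwood and Sondik, 1973). Lemma 3 is a simulation lemma in the sense of Kearns and Singh (2002); Chen, Bai and Mei (2022) and Zhan et al. (2022) give versions for predictive states. The lower bound uses Le Cam's two-point method (see Tsybakov, 2009). Slowly switching two-state instances are familiar from Jaksch, Ortner and Auer (2010).

## 5 Limitations

Theorem 1 concerns statistical risk, here as in the source. Outside that theorem, the source also gives a polynomial-time learner, and its mesh fit and finite controller serve that further purpose. We make no running-time claim for our learner. We also leave aside the source's window-separation proposition and its three-state example. The constants in (1) are not optimized.

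## 6 Conclusion

One obstruction accounts for all three regimes: the learner cannot tell which action better preserves a slowly accumulating drift. The training budget only determines how strong the emissions can be while that action stays hidden.

## AI use statement

An AI system produced the proofs and the text. They have not been checked in a proof assistant.

## A Complete upper bound

Let $M$ be the true model and $M'$ the fit of Section 3.2. Primes mark quantities of $M'$, and $\Delta f=f-f'$. Put
$$w=\|\phi(M)-\phi(M')\|_\infty,\qquad D=\max_a|\Delta\beta_a|,\qquad q=\max_a|c_a|+\max_a|m_a|.$$
For $f=c_i$ or $f=m_i$, we have $|f\,\Delta\beta_j|=|\Delta(\beta_jf)-\beta_j'\,\Delta f|\le2w$. Hence
$$Dq\le4w. \tag{4}$$

### A.1 Accuracy of the fit

Each coordinate in (3) has the form $e_1$, $e_1-e_2$ or $e_1-e_2e_3$, where each $e_k\in[-1,1]$ is the mean of a $\pm1$-valued function under fixed actions. Such a mean is $4$ times a signed sum of eight entries of $P_M$. By Cauchy–Schwarz and then the minimality of $M'$,
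$$w\le 3\cdot4\sqrt8\,\|P_M-P_{M'}\|_2\le24\sqrt8\,\|\widehat P-P_M\|_2 .$$
The records are i.i.d., so $\mathbb E\|\widehat P-P_M\|_2^2\le1/N$. Therefore
$$\mathbb Ew\le68/\sqrt N. \tag{5}$$

### A.2 Size of the forecast

Fix a deterministic policy $\pi$. Under $M$, let $h_t=(X_0,\dots,X_{t-1})$ and $z_t=\mathbb E[\rho S_t\mid h_t]$. Thus $z_0=0$ and $U_M(\pi)=\sum_{t<H}\mathbb Ez_t$.

Suppose that $\rho S_t$ has mean $z$, and that action $a$ is taken when $X_t=x$. The emission law gives
$$\mathbb P(X_t=x)=p_x(z):=\frac{1+x\mu+xz}2,\qquad \mathbb E[\rho S_t\mathbf 1\{X_t=x\}]=z\,p_x(0)+\frac{x\rho^2}2 .$$
The transition law then gives
$$\mathbb E[\rho S_{t+1}\mathbf 1\{X_t=x\}]=n_{x,a}(z):=c_a\,p_x(z)+\beta_az\,p_x(0)+\frac{x\,m_a}2. \tag{6}$$
In sums over $x$ below, $a$ is the action that $\pi$ takes after the current history followed by $x$.

**Lemma 2.** *For every $t$, $\ \mathbb E|z_t|\le\min\{tq,\sqrt q\}$.*

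*Proof.* By (6), $\mathbb E[\,|z_{t+1}|\mid h_t]=\sum_x|n_{x,a}(z_t)|\le|z_t|+q$, which gives the first bound. Also $|z_{t+1}|$ is at most both $\rho$ and $|c_a|+\rho|\beta_a|$, where $a=A_t$. Multiplying these bounds gives $z_{t+1}^2\le\rho|c_a|+|m_a|\le q$. ∎

### A.3 Value transfer

**Lemma 3.** *For any legal $M,M'$ and any deterministic $\pi$,*
$$|U_M(\pi)-U_{M'}(\pi)|\le\sum_{t=0}^{H-2}(H-1-t)\,\bigl(4w+D\,\mathbb E|z_t|\bigr).$$

*Proof.* Both sides are continuous in $M'$, and legal models with $\rho'>0$ are dense. So assume $\rho'>0$.

Let $h$ be an observation string of length $t<H$, and let $|z|\le\rho'$. Run $M'$ from time $t$, with $S_t$ drawn to have mean $z/\rho'$ and with $\pi$ acting as though it had already seen $h$. Let $W_h(z)$ be the expectation of $\rho'\sum_{k=t}^{H-1}S_k$. This function is affine, say $W_h(z)=u_h+v_hz$, and we extend it to all real $z$. Since $|W_h(\pm\rho')|\le(H-t)\rho'$,
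$$|u_h|,\ |v_h|\le H-t. \tag{7}$$

For $t\le H-2$, conditioning on the next observation gives
$$W_h(z)=z+\sum_x\bigl[u_{hx}\,p'_x(z)+v_{hx}\,n'_{x,a}(z)\bigr].$$
This identity of affine functions holds on $[-\rho',\rho']$, hence for every real $z$. Under the true model, $\mathbb E[z_t+W_{h_{t+1}}(z_{t+1})\mid h_t=h]$ equals the same right side at $z=z_t$, with $p,n$ in place of $p',n'$. Subtracting,
$$\mathbb E\bigl[z_t+W_{h_{t+1}}(z_{t+1})-W_{h_t}(z_t)\mid h_t=h\bigr]=\sum_x\bigl[u_{hx}\,\Delta p_x(z_t)+v_{hx}\,\Delta n_{x,a}(z_t)\bigr]. \tag{8}$$

From the definitions, $\Delta p_x(z)=x\,\Delta\mu/2$ and
$$\Delta n_{x,a}(z)=p_x(z)\,\Delta c_a+z\,p_x(0)\,\Delta\beta_a+\frac x2\bigl[\Delta m_a+(c_a'+\beta_a'z)\,\Delta\mu\bigr].$$
At $z=z_t$, both $(p_x(z))_x$ and $(p_x(0))_x$ are probability vectors, and $|c'_a+\beta'_az|\le|b'_a|+|\beta'_a|\le1$. Hence $\sum_x|\Delta p_x|\le w$ and $\sum_x|\Delta n_{x,a}|\le3w+D|z_t|$. By (7), the absolute value of (8) is at most $(H-1-t)(4w+D|z_t|)$.

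Take expectations in (8) and sum over $t\le H-2$. Since $W_{h_0}(0)=U_{M'}(\pi)$ and $W_{h_{H-1}}(z)=z$, the left sides telescope to $U_M(\pi)-U_{M'}(\pi)$. ∎

### A.4 Conclusion of the upper bound

Fix the training data and let $r=V_M^*-V_M(\widehat\pi)\in[0,H]$. By (2) and Lemma 2,
$$r\le\max_\pi|U_M(\pi)|\le H\sqrt q .$$
Because $\widehat\pi$ maximizes $U_{M'}$, (2) also gives $r\le\max_\pi|U_M(\pi)-U_{M'}(\pi)|$. We bound this maximum by Lemma 3.

Using $\mathbb E|z_t|\le tq$ and (4),
$$r\le4w\sum_{t=0}^{H-2}(H-1-t)(1+t)=4w\binom{H+1}3\le\tfrac23H^3w .$$

Using $\mathbb E|z_t|\le\sqrt q$ instead gives $r\le2H^2w+\tfrac12H^2D\sqrt q$. Multiply this by $r$, and apply $r\le H$ to the first term and $r\le H\sqrt q$ to the second:
$$r^2\le2H^3w+\tfrac12H^3Dq\le4H^3w .$$

By (5) and Jensen's inequality,
$$\mathbb Er\le\min\Bigl\{H,\ 2\sqrt{68}\,H^{3/2}N^{-1/4},\ \tfrac{136}3H^3N^{-1/2}\Bigr\}\le46\,F(N,H).\qquad∎$$

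## B Adaptive lower bound from one pair

Write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. We use the following textbook facts.

- $\mathrm{TV}(P,Q)$ is the smallest probability of disagreement in a coupling of $P$ and $Q$.
- $2\,\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)\le\mathbb E_Q(dP/dQ-1)^2$.
- The KL divergence between two laws of a finite sequence is the sum of the expected conditional KL divergences of its terms.

### B.1 The pair

Let $H\ge8$ and $F=F(N,H)$, and set
$$\rho=\frac F{8H},\qquad b=\frac1{4H},\qquad\gamma=1-\frac1{2H},\qquad\varepsilon=\frac1{128H}.$$
For $\theta\in\{-1,+1\}$, the model $M_\theta$ has $\mu=0$, contrast $\rho$, and
$$b_a=b,\qquad\beta_a=\gamma+\varepsilon\theta(-1)^a .$$
The three terms of $F$ give, in order,
$$\rho\le\frac18,\qquad\rho^2\le\frac H{64\sqrt N},\qquad\frac\rho H\le\frac H{8\sqrt N}. \tag{9}$$
Both models are legal, since $\rho\le1/8$ and $0<\beta_a<1-b$. From any common state and action, their transition laws are at total variation distance $\varepsilon$.

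### B.2 Overlap of the entire experiment

Fix a learner. Put all of its randomness, including that of its output policy, into a seed drawn in advance. Let $\mathbb P_\theta$ be the joint law under $M_\theta$ of the seed, the training records, and the deployment trajectory *with its hidden states*.

**Lemma 4.** $\ \tau:=\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2\varepsilon H=1/64$.

*Proof.* Under fixed actions $i,j$, the probability of an observation triple $x$ satisfies
$$8\,p_\theta^{ij}(x)=\mathbb E_\theta^{ij}\prod_{t=0}^2(1+\rho x_tS_t)\ge(7/8)^3>1/2 .$$
Expand the product and compare the two labels. The means $\mathbb ES_0=0$ and $\mathbb ES_1=b$ do not change, and $\mathbb ES_2=b+\beta_jb$ changes by $2\varepsilon b$. The four terms of degree at least two have coefficients of size at most $\rho^2$. Each of their hidden moments changes by at most $4\varepsilon$, because the two hidden triples can be coupled to disagree with probability at most $2\varepsilon$. By (9),
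$$\left|\frac{p_+^{ij}(x)}{p_-^{ij}(x)}-1\right|\le2\,(2\varepsilon b\rho+16\varepsilon\rho^2)=\varepsilon\Bigl(\frac\rho H+32\rho^2\Bigr)\le\frac{\varepsilon H}{\sqrt N}. \tag{10}$$

Given the seed and the earlier records, the next two training actions are functions $i=i(x_0)$ and $j=j(x_0,x_1)$ that do not depend on $\theta$. Summing over hidden paths shows that $x$ has conditional probability $p_\theta^{ij}(x)$ for these $i,j$. So (10) also bounds the conditional likelihood ratio of an adaptive episode, whose conditional KL divergence is therefore at most $\varepsilon^2H^2/N$. Summing over the $N$ episodes, the two laws of the seed and records have KL divergence at most $\varepsilon^2H^2$. Their total variation is thus at most $\varepsilon H$.

Couple these two laws optimally. When they agree, start both deployments from the same state. Give the deployments the same observations, and hence the same actions, until their hidden states differ. Each of the $H-1$ transitions can be coupled to separate them with probability at most $\varepsilon$. The total probability of disagreement is at most $2\varepsilon H$. ∎

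### B.3 One recursion for all policies

Draw $\theta$ uniformly, run the learner in $M_\theta$, and let $y_t$ be the overall mean of the deployment state $S_t$. Then $y_0=0$, and the transition law gives
$$y_{t+1}=b+\gamma y_t+\varepsilon\,\mathbb E\bigl[\theta(-1)^{A_t}S_t\bigr]\le b+\gamma y_t+\varepsilon\tau. \tag{11}$$
The inequality holds because $\mathbb E[\theta G]=\frac12(\mathbb E_+G-\mathbb E_-G)\le\tau$ for any function $G$ of the trajectory with $|G|\le1$.

In $M_\theta$, compare the learner with the constant action $a$ for which $\theta(-1)^a=1$. This is an admissible policy, so its value is at most $V_{M_\theta}^*$. Under either label, its state means satisfy $y_0^*=0$ and
$$y^*_{t+1}=b+\gamma y_t^*+\varepsilon y_t^*. \tag{12}$$
In particular, $y_k^*=b\sum_{l<k}(\gamma+\varepsilon)^l\ge kb\gamma^k$.

Subtract (11) from (12) and iterate. Since $1/2\le\gamma^l\le1$ for $0\le l\le H$, every $t<H$ satisfies
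$$y_t^*-y_t\ge\varepsilon\sum_{k=0}^{t-1}\gamma^{t-1-k}(y_k^*-\tau)\ge\varepsilon\sum_{k=0}^{t-1}\Bigl(\frac{kb}2-\tau\Bigr).$$
Now sum over $t$, using $H\ge8$ and Lemma 4:
$$\sum_{t=0}^{H-1}(y_t^*-y_t)\ge\varepsilon\left[\frac b2\binom H3-\tau\binom H2\right]=\varepsilon\binom H2\left[\frac{H-2}{24H}-\tau\right]\ge\frac{H-1}{256}\left[\frac1{32}-\frac1{64}\right]=\frac{H-1}{2^{14}}.$$

By (2), the learner's expected loss, averaged over the two models, is at least
$$\frac\rho2\cdot\frac{H-1}{2^{14}}=\frac{H-1}H\cdot\frac F{2^{18}}\ge\frac{7F}{2^{21}}>\frac F{300000}.$$
Both models have $\mu=0$ and the learner was arbitrary, so $R_{\rm sym}(N,H)\ge F/300000$. This completes the proof of Theorem 1. ∎

**Scope.** Lemma 4 and (11) remain valid when the deployed policy also sees the current and past hidden states. The same lower bound therefore holds for such learners, even against the best constant action.
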